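# Approximate Decoherence-Free Storage: Square-Root and Cube-Root Lifetime Bounds via Rényi Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-loop control can protect quantum information even when the noise has no decoherence-free subspace. We ask for how long. Consider $n$ qubits with local Markovian noise of bounded rate, including dephasing on every qubit. The controls are arbitrary $n$-qubit unitary pulses at least $\delta$ apart. There are no fresh ancillas, and encoding and decoding are ideal. We prove that the lifetime $\tau$ of one logical qubit obeys $\log\tau=O(n\sqrt{\log(1/\delta)})$ for small $\delta$, and $\log\tau=O(n^{3/2})$ for control Hamiltonians of unlimited strength. For small $\delta\ge e^{-n/\log n}$, the first bound is attained if a constant fraction of the qubits only dephase and a constant fraction relax at zero temperature. If the data qubits suffer all three Pauli errors and the relaxing qubits are classical, the optimum in the same range is $\log\tau=\Theta(n\log^{1/3}(1/\delta))$. When every qubit both dephases and relaxes at zero temperature, we place the optimum between these two laws but do not determine it. With unlimited control its lifetime is superexponential, between $\exp(n^{4/3-o(1)})$ and $\exp(O(n^{3/2}))$.

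## 1 Introduction

Quantum control limits decoherence by keeping the system in regions of state space that the environment disturbs little. The ideal such region is a decoherence-free subspace (DFS) [2]. Moody et al. [1] characterize DFS evolutions under dephasing and decay through the Girsanov divergence of the measurement record. They then optimize controls on qubit chains with site-dependent $T_1$ and $T_2$. These chains have no usable DFS, and the optimizer finds an approximate one. This raises the question of how good an approximate DFS can be when control has to create it.

We study this question for the storage of one qubit. Suppose the controller acts once every $\delta$ units of the decoherence time. With an unlimited supply of fresh ancillas, a good code fails with probability $\delta^{\Omega(n)}$ per step, so faster control gives arbitrarily long storage. A unitary controller has a second problem. The entropy of every error it corrects stays in the device until relaxation removes it, and faster pulses do not speed up relaxation.

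The competition between these effects produces fractional powers of $\log(1/\delta)$. Our contributions are as follows.

1. **A ceiling for all controls.** If every qubit dephases and all rates are bounded, then $\log\tau=O(n\sqrt{\min\{\log(1/\delta),n\}})$ (Theorem 1a). This covers Hamiltonians of any strength, range and time dependence.
2. **A sharp square-root law.** With purely dephasing data qubits and zero-temperature ancillas, the ceiling is attained up to constants for small $\delta\ge e^{-n/\log n}$. For smaller $\delta$ it is attained up to a factor $\sqrt{\log n}$ (Theorem 1b).
3. **A sharp cube-root law.** A constant fraction of zero-temperature qubits always gives $\log\tau=\Omega(n\log^{1/3}(1/\delta))$ in the same range of $\delta$. This is optimal when those qubits are classical and the others suffer all three Pauli errors (Theorem 2).

## 2 Related Work

**Storage without fresh ancillas.** Aharonov et al. [3] used entropy accumulation to limit noisy reversible computation. Ben-Or, Gottesman and Hassidim [4] showed that weak non-unital noise can act as a refrigerator and allows exponentially long computation. Fawzi, Müller-Hermes and Shayeghi [5] proved that at fixed noise per step no memory outlives $e^{O(n)}$. These are the closest results we know. For dephasing, the mechanism of [5] is that all qubits lose coherence within one step. It gives $\log\tau=O(n\log(1/\delta))$ and no bound as $\delta\to0$.

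**Continuous-time control.** Müller-Hermes, Reeb and Wolf [6] study storage rates at fixed time under arbitrarily frequent control. Shtanko et al. [7] bound logical errors when engineered dissipation is available. Recent work also treats speed limits for controlled open systems [8] and passive memories with local Hamiltonians [9]. Here the Hamiltonian is unrestricted, and the given noise is the only dissipation.

**Techniques.** Differentiating a Rényi entropy of order below one is the basic step of reverse hypercontractivity [10, 11]. We combine it with the small-error polynomial for OR [12]; polynomial approximation was applied to code states in [13]. Our protocols use subsystem codes [14], Pauli twirling, and the idea behind algorithmic cooling [15]. One code uses the binomial amplitudes of [16, 17].

## 3 Background

### 3.1 Noise model

Write $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$, and fix $a\in(0,\frac12]$. A *device* consists of $n$ qubits with generator
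$$
\mathcal L=\sum_{k=1}^n\Big(\gamma_k\mathcal D[\sigma^-_k]+\kappa_k\mathcal D[Z_k]+\xi_k\big(\mathcal D[X_k]+\mathcal D[Y_k]\big)\Big),
\qquad \gamma_k,\xi_k\in[0,1],\quad \kappa_k\in[a,1].
$$
Qubit $k$ is a *sink* if $\gamma_k\ge a$ and $\xi_k=0$. It is *purely dephasing* if $\gamma_k=\xi_k=0$. In the chain noise model of [1], every qubit is a sink for a suitable $a$.

A *hybrid device* consists of sinks and data qubits, with at least $an$ of each. The sinks are classical, meaning $\kappa_k=\infty$: they dephase completely in any positive time. The data qubits have $\gamma_k=0$ and $\kappa_k,\xi_k\in[a,1]$. This models a noisy quantum register attached to a finite classical memory that is erased at a bounded rate.

### 3.2 Protocols and lifetime

A *$\delta$-protocol* on $[0,T]$ encodes one qubit by an arbitrary channel, applies instantaneous $n$-qubit unitaries at times at least $\delta$ apart, and decodes by an arbitrary channel. Between pulses the device evolves under $\mathcal L$. Let $F_\delta(T)$ be the supremum of the entanglement fidelity over such protocols, and put $F_0=\sup_{\delta>0}F_\delta$. The *lifetime* is
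$$
\tau(\delta)=\sup\{T:F_\delta(T)>0.99\}.
$$

For finite rates, $F_0$ is also the supremum over all integrable control Hamiltonians $H(t)$. Indeed, short strong Hamiltonians approximate pulses, and the Trotter formula gives the converse. Each $F_\delta$ is nonincreasing in $T$, because a decoder can simulate further evolution.

## 4 Methods

### 4.1 The lifetime bounds

Define
$$
\Lambda=\min\{\log(1/\delta),\,n\},\qquad \lambda=\min\{\log(1/\delta),\,n/\log n\}.
$$
The positive constants $c,C,\delta_0,n_0$ below depend only on $a$. Both theorems assume $n\ge n_0$ and $0\le\delta\le\delta_0$.

**Theorem 1 (Square-root law).**

(a) *Every device satisfies $\log\tau(\delta)\le Cn\Lambda^{1/2}$.*

(b) *Every device with at least $an$ sinks and at least $an$ purely dephasing qubits satisfies $\log\tau(\delta)\ge cn\lambda^{1/2}$.*

**Theorem 2 (Cube-root law).**

(a) *Every hybrid device satisfies $\log\tau(\delta)\le Cn\Lambda^{1/3}$.*

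(b) *Every hybrid device, and every device with at least $an$ sinks, satisfies $\log\tau(\delta)\ge cn\lambda^{1/3}$.*

The proofs bound the infidelity at each horizon. Parts (a) follow from
$$
1-F_\delta(T)\ge\min\big\{0.01,\ \lfloor T/m\rfloor e^{-20nm}\big\},\tag{1}
$$
with $m=C\Lambda^{1/2}$ or $m=C\Lambda^{1/3}$ (Appendix A). Parts (b) follow from
$$
1-F_\delta(T)\le(1+T)e^{-cnm},\tag{2}
$$
with $m$ of order $\lambda^{1/2}$ or $\lambda^{1/3}$ (Appendices B and C).

### 4.2 Upper bounds from Rényi entropy

Suppose a protocol loses fidelity at a rate below $e^{-20nm}$. We pass from a well-protected state $\rho$ to the flattened state $\omega\propto\rho^{1/m}$. The error is so small that $\omega$ still carries the logical qubit, even after about $D=nm/\Lambda$ further errors.

On the other hand, the Rényi entropy of order $1/m$ is bounded, and relaxation lowers it at rate $O(n)$. At some time the Pauli noise must therefore produce entropy in $\omega$ at rate only $O(n/m^2)$.

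A code state that tolerates $D\gg\sqrt n$ phase errors produces entropy at rate $\Omega(D^2/n)$. In a hybrid device, one that tolerates $D$ Pauli errors produces it at rate $\Omega(D)$. Comparing these rates gives $m=O(\Lambda^{1/2})$ and $m=O(\Lambda^{1/3})$ respectively.

### 4.3 Lower bounds from slowly growing codes

To attain these bounds, each error must cost much less than one bit of entropy. Call Pauli strings *allowed* if the twirled noise on the data qubits can produce them. Under pure dephasing these are the $Z$-strings.

A *$(D,\ell)$-code* consists of nested Hilbert spaces $0\ne G_0\subseteq\dots\subseteq G_D$ and an isometry $V$ from $\mathbb C^2\otimes G_D$ into the data qubits, with two properties.

- If $E$ is an allowed string of weight $\nu$ and $j+\nu\le D$, then $EV=V(1\otimes C)$ on $\mathbb C^2\otimes G_j$ for an isometry $C:G_j\to G_{j+\nu}$.
- $\dim G_D\le e^\ell\dim G_0$.

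**Proposition 3 (Codes give protocols).** *There are $c_1,C_1>0$, depending only on $a$, with the following property. Suppose a device or hybrid device contains $\lfloor an/2\rfloor$ sinks and, on at most $c_1n$ other qubits with finite rates, a $(D,\ell)$-code. Let $1\le\lambda\le n$, let $m\ge C_1$ be an integer, and assume*
$$
C_1m\,(\ell+\log\lambda+n/\lambda)\le D\le n.\tag{3}
$$
*Then (2) holds for every $\delta\le e^{-\lambda}$.*

**Lemma 4 (Two codes).**

(i) *For even $N$ and $0\le D\le N/8-1$, there is a $(D,\,3+16(D+1)^2/N)$-code for phase errors on $N$ qubits.*

(ii) *There are absolute constants $\beta,C>0$ such that, for all integers $B\ge1$ and $w\ge C$, there is a $(D,CB)$-code for all Pauli errors on $4w^3B$ qubits with $\beta Bw/4\le D\le Bw$.*

## 5 Consequences for qubit chains

Table 1 collects the bounds.

| Noise model | $e^{-n/\log n}\le\delta\le\delta_0$ | Unlimited control |
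|---|---|---|
| Purely dephasing qubits and sinks | $\Theta(n\log^{1/2}(1/\delta))$ | $n^{3/2+o(1)}$ |
| Hybrid device | $\Theta(n\log^{1/3}(1/\delta))$ | $n^{4/3+o(1)}$ |
| Every qubit a sink | between the rows above | between the rows above |

*Table 1: Optimal value of $\log\tau$.*

**Space overhead.** At fixed $\delta$, storage for time $T$ needs $\Omega(\log T)$ qubits [5]. With unlimited control, $(\log T)^{3/4+o(1)}$ qubits suffice in the noise model of [1]. No control reduces the number below $\Omega((\log T)^{2/3})$.

**Where the information is stored.** The Wiener regularizer of [1] favours the kernel of the decay operators. Our protocols start from a very different region, with entropy $\log2-O(m^{-2})$ per data qubit. Errors are cheap there because they enlarge the occupied subspace only slightly.

## 6 Conclusion

We determined the optimal logarithmic lifetime of a qubit under unitary control for two families of local noise. The bounds match up to constants for $e^{-n/\log n}\le\delta\le\delta_0$, and up to a power of $\log n$ for faster control.

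**Limitations.** (i) When every qubit is a sink with finite dephasing rate, a gap remains between the exponents $1/3$ and $1/2$. (ii) The upper bounds need dephasing on every qubit. (iii) The protocols need sinks without thermal excitation. (iv) Their pulses are ideal and nonlocal, and we give no efficient implementation.

**Future directions.** We expect the cube-root law to hold when every qubit is a sink. Proving this requires a version of Theorem 2a in which the sinks keep some coherence.

## Appendix A. Proof of the upper bounds

**Setting.** Let $\Phi$ project onto a maximally entangled state of a reference qubit and the logical qubit. A *success operator* is $P=(\mathrm{id}\otimes\mathcal R)^*(\Phi)$, where $\mathcal R$ is a channel from the device to one qubit. Let $R_0=1,R_1,R_2,R_3$ be the Pauli operators on the reference. Then
$$
P\ge0,\qquad \sum_{\alpha=0}^3R_\alpha PR_\alpha=1,\qquad \operatorname{tr}(P\chi)\le\tfrac12\operatorname{tr}\chi\ \text{ for separable }\chi\ge0.\tag{4}
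$$
We write $S(\cdot\|\cdot)$ for quantum relative entropy and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Monotonicity of Rényi divergences in their order gives, for states $\omega,\chi$,
$$
\operatorname{tr}\sqrt\omega\sqrt\chi\ge e^{-S(\omega\|\chi)/2}.\tag{5}
$$

The set $\mathcal E$ of *elementary errors* consists of all $Z_k$ in Theorem 1. In Theorem 2 it consists of $X_k,Y_k,Z_k$ on the data qubits. In both cases $a\sum_{E\in\mathcal E}\mathcal D[E]$ commutes with the noise, and subtracting it leaves a valid generator.

It suffices to prove (1) for $\delta>0$. Fix $m\ge2$ and put
$$
q=1/m,\qquad \varepsilon=e^{-20nm},\qquad D=\lfloor nm/(8\Lambda)\rfloor .
$$

**Lemma 5 (The flattened state).** *Suppose (1) fails. Then there are a state $\omega=A^2$ with $A\ge0$, a spectral projector $\Pi$ of $A$, a success operator $P$, and $\mu\in(0.99,1]$ with $W:=\mu-P\ge0$, such that*

(i) $\sum_{E\in\mathcal E}S(\omega\|E\omega E)\le 24n/(am^2)$;

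(ii) $\|A-A\Pi\|_2\le e^{-n}$;

(iii) $\|\sqrt W E\,\Pi\|_2\le e^{-6n}$ *for every product $E$ of at most $D$ elementary errors.*

*For a hybrid device, $\omega$ is block diagonal in the computational basis of the sinks.*

*Proof.* *Step 1 (a quiet window).* Take a protocol with fidelity $F>0.99$ and $1-F<\lfloor T/m\rfloor\varepsilon$. Let $P_t$ be the success operator of the part of the protocol after time $t$. Adjoints of channels contract the operator norm, so $\|P_t\|$ is nondecreasing and lies in $[F,1]$. Hence it grows by at most $\varepsilon$ on some window $[r,r+m]$. Put $\mu=\|P_{r+m}\|$.

Let $\psi$ be a top eigenvector of $P_r$, and let $d=2^{n+1}$. Evolve $\rho_r=(1-\varepsilon)|\psi\rangle\langle\psi|+\varepsilon\,1/d$ through the window under the protocol. Since $\mathcal L(1)\ge-n$, throughout the window
$$
\operatorname{tr}\rho_t(\mu-P_t)\le2\varepsilon,\qquad \rho_t\ge\varepsilon d^{-1}e^{-nm}\ge e^{-22nm}.\tag{6}
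$$

*Step 2 (a quiet time).* The quantity $\zeta(t)=\operatorname{tr}\rho_t^q$ lies in $[1,d]$. Pulses preserve it, and complete dephasing does not decrease it. For a Pauli operator $E$, define, in an eigenbasis of $\rho=\rho_t$,
$$
g_t(E)=\frac{\operatorname{tr}(\rho^{q-1}E\rho E)}{\zeta}-1=\frac1{2\zeta}\sum_{x,y}|E_{xy}|^2(\rho_x-\rho_y)(\rho_y^{q-1}-\rho_x^{q-1})\ge0 .
$$
For decay, $\operatorname{tr}(\rho^{q-1}\mathcal D[\sigma_k^-]\rho)\ge-\zeta$. Between pulses we therefore have
$$
\frac{\mathrm d}{\mathrm dt}\log\zeta\ge q\Big(a\sum_{E\in\mathcal E}g_t(E)-n\Big).
$$
Integrating over the window gives $a\int\sum_Eg_t(E)\,\mathrm dt\le m\log d+nm\le3nm$.

Consider the times $t>r$ for which $[t,t+\delta/4]$ lies in the window and contains no pulse. They have measure at least $3m/4-\delta/2\ge m/2$. At one of them,
$$
\sum_{E\in\mathcal E}g_t(E)\le6n/a.\tag{7}
$$
Fix this $t$. Put $\rho=\rho_t$ and $\omega=\rho^q/\zeta$, and let $\Pi$ project onto the eigenvalues of $\rho$ that are at least $e^{-4nm}$. Block diagonality in the hybrid case is immediate. Also $\|A-A\Pi\|_2^2\le de^{-4n}\le e^{-2n}$, which is (ii).

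*Step 3 (entropy production).* We have
$$
S(\omega\|E\omega E)=\tfrac12\sum_{x,y}|E_{xy}|^2(\omega_x-\omega_y)\log(\omega_x/\omega_y).
$$
If $u=\log(\rho_x/\rho_y)\ge0$, then $(\omega_x-\omega_y)\log(\omega_x/\omega_y)\le\omega_xq^2u^2$. Because $q\le\frac12$, the corresponding factor in $g_t(E)$ is
$$
\omega_x(1-e^{-u})(e^{(1-q)u}-1)\ge4\omega_x\sinh^2(u/4)\ge\omega_xu^2/4 .
$$
Thus $S(\omega\|E\omega E)\le4q^2g_t(E)$, and (7) gives (i).

*Step 4 (further errors are harmless).* We find a success operator $P$ with $\|P\|\le\mu$ and
$$
\operatorname{tr}(WE\rho E^\dagger)\le e^{-10nm}\tag{8}
$$
for all products $E$ in (iii). Since $\Pi\le e^{4nm}\rho$ and $m\ge2$, this proves (iii).

Suppose first that $\Lambda=n$, and take $P=P_t$. For elementary $E$, (6) and (7) give
$$
\operatorname{tr}(\rho^{-1}E\rho E)\le e^{22n}\zeta\,(1+6n/a)\le e^{24n}.
$$
Hence $E\rho E\le e^{24n}\rho$. Iterating at most $D\le m/8$ times bounds the left side of (8) by $2\varepsilon e^{3nm}$.

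Suppose now that $\Lambda=\log(1/\delta)$. Factor the evolution on $[t,t+\delta/4]$ as $\mathcal A\circ\mathcal P$, where $\mathcal A$ is a channel and $\mathcal P=\exp(\frac{a\delta}4\sum_E\mathcal D[E])$. Take $P=\mathcal A^*(P_{t+\delta/4})$, so that $\operatorname{tr}W\mathcal P(\rho)\le2\varepsilon$ by (6). The channel $\mathcal P$ applies each elementary error independently, with a probability in $[\delta^2,\frac12]$. Thus $\mathcal P(\rho)\ge8^{-n}\delta^{2D}E\rho E^\dagger$, and the left side of (8) is at most $2\varepsilon8^ne^{nm/4}$.

In both cases (8) follows. ∎

**Proof of Theorem 1(a).** Suppose (1) fails, and apply Lemma 5. Let $\Delta_k$ completely dephase qubit $k$, and let $\Delta=\prod_k\Delta_k$. Dephasing one qubit at a time, and then using data processing and convexity, we get
$$
S(\omega\|\Delta\omega)=\sum_kS(\Delta_{<k}\omega\|\Delta_{<k}\Delta_k\omega)\le\sum_kS(\omega\|\Delta_k\omega)\le\tfrac12\sum_kS(\omega\|Z_k\omega Z_k).
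$$
By (5) and (i),
$$
\|\Delta A\|_2\ge\operatorname{tr}\big(A\sqrt{\Delta\omega}\big)\ge e^{-6n/(am^2)}.
$$
The positive operator $(\Delta A)^2$ is classical on the device, hence separable. So (4) yields
$$
\|\sqrt W\,\Delta A\|_2\ge0.7\,e^{-6n/(am^2)}.\tag{9}
$$

We next bound the same norm from above. By [12], OR on $n$ bits can be computed with one-sided error $2^{-k}$ using $O(\sqrt{nk})$ quantum queries. Symmetrizing the rejection probability gives the following standard statement. For an absolute $c_0>0$ and every $D\ge0$, there is a real polynomial $p$ of degree at most $D$ with
$$
p(0)=1,\qquad |p(j)|\le\min\{1,\,2e^{-c_0D^2/n}\}\quad(1\le j\le n).
$$

The superoperator $\mathcal N=\sum_k(\mathrm{id}-\Delta_k)$ is self-adjoint with spectrum $\{0,\dots,n\}$, and $\Delta$ projects onto its kernel. Expand
$$
p(\mathcal N)=\sum_{|z|\le D}c_z\,Z^z(\cdot)Z^z .
$$
Parseval's identity gives $\sum c_z^2\le1$, so $\sum|c_z|\le2^{n/2}$. Now write
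$$
\Delta A=p(\mathcal N)(\Pi A)+p(\mathcal N)(A-\Pi A)+(\Delta-p(\mathcal N))A .
$$
Using (iii), (ii) and the bound on $p$ for the three terms,
$$
\|\sqrt W\,\Delta A\|_2\le2e^{-n}+2e^{-c_0D^2/n}.\tag{10}
$$

Take $m=K\sqrt\Lambda$ with $K$ large, and put $b=n/\Lambda\in[1,n]$. Then $D^2/n\ge K^2b/256$, and (9) and (10) imply
$$
0.7\,e^{-6b/(aK^2)}\le2e^{-n}+2e^{-c_0K^2b/256}.
$$
This is false once $K$ and $n$ are large in terms of $a$. Hence (1) holds, and $\tau\le me^{20nm}$. ∎

**Proof of Theorem 2(a).** Suppose again that (1) fails. Expand $A$ in Pauli strings on the data qubits. Let $A^{\le}$ and $A^{>}$ be its parts of weight at most $D$ and greater than $D$. A string of weight $j$ anticommutes with $2j$ elementary errors, and (5) gives $\|A-EAE\|_2^2\le S(\omega\|E\omega E)$. Therefore
$$
8(D+1)\|A^>\|_2^2\le\sum_{E\in\mathcal E}\|A-EAE\|_2^2\le\frac{24n}{am^2}.\tag{11}
$$

We show that $\|A^>\|_2^2\ge\frac13$. For $\alpha\ne0$, (4) gives $R_\alpha PR_\alpha\le1-P\le W+0.01$. Insert $1=(1-P)+P$ to the left of $R_\alpha$ and apply Cauchy–Schwarz. For any operators $U,U'$ this gives
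$$
|\operatorname{tr}U^\dagger R_\alpha U'|\le0.2\|U\|_2\|U'\|_2+\|\sqrt WU\|_2\|U'\|_2+\|U\|_2\|\sqrt WU'\|_2.\tag{12}
$$

Write $A=\sum_\alpha R_\alpha A_\alpha$, where each $A_\alpha$ acts trivially on the reference. Fix $\alpha\neq0$. The operator $A_\alpha^\le$ is a sum of at most $4^n$ terms $E\otimes O_E$. Here $E$ has weight at most $D$, and $O_E$ is a diagonal operator on the sinks of norm at most one. Each $O_E$ commutes with $\Pi$, so (iii) gives $\|\sqrt WA_\alpha^\le\Pi\|_2\le4^ne^{-6n}$. Apply (12) to $U=A\Pi$ and $U'=A^\le_\alpha\Pi$, and use (ii):
$$
\|A_\alpha^\le\|_2^2=\operatorname{tr}(AR_\alpha A_\alpha^\le)\le0.2\|A_\alpha^\le\|_2+O(e^{-n}).
$$
Hence $\|A_\alpha^\le\|_2\le0.21$ for large $n$.

Applying (12) to $U=A\Pi$ and $U'=A\Pi R_\alpha$ similarly gives $\operatorname{tr}(AR_\alpha AR_\alpha)\le0.21$. Consequently
$$
\|A_0\|_2^2=\tfrac14\sum_{\alpha=0}^3\operatorname{tr}(AR_\alpha AR_\alpha)\le0.41,
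\qquad
\|A^\le\|_2^2\le0.41+3(0.21)^2<\tfrac23 .
$$

Since $D+1\ge nm/(8\Lambda)$, (11) now gives $m^3\le72\Lambda/a$. So (1) holds with $m=(73\Lambda/a)^{1/3}$. ∎

## Appendix B. Proof of Proposition 3

**Setting.** We may take $\delta=e^{-\lambda}$. Replace $\ell$ by $\ell+n/\lambda$, so that $\ell\ge n/\lambda\ge1$. Let $s=\lfloor an/2\rfloor$ be the number of sinks used and $N\le c_1n$ the number of data qubits. All other qubits are left idle.

Put $c_2=a^2/240$ and $c_1=c_2/14$. We choose $C_2$ large in terms of $a$, and then $C_1$ large in terms of $C_2$ and $a$. By (3), $n\ge\lambda\ge C_1^2$, $m\le n/C_1$ and $\ell\le n/C_1^2$.

*Step 1 (levels for the sinks).* Give the zero string level $u=0$. For $1\le w\le s/4$, split the strings $z\in\{0,1\}^s$ of weight $w$ into $m$ classes whose sizes differ by at most one. Give these classes the levels $m(w-1)+1,\dots,mw$. The top level is $x_*=m\lfloor s/4\rfloor$.

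Then $|z|\ge u(z)/m$, and $y$ decays lower the level by at least $y$. In this range consecutive binomial coefficients have ratio at least 3. The number $M(u)$ of strings at level $u$ therefore satisfies
$$
M(u-k)\le12e^{-k/m}M(u)\qquad(0\le k\le u\le x_*).\tag{13}
$$

*Step 2 (levels for the code).* Let $j_1=\lceil C_2m\ell\rceil$. Define $h(j)=j$ for $j\le j_1$, and
$$
h(j+1)=h(j)+\max\Big\{1,\Big\lfloor\tfrac1{64}\min\{\lambda,h(j)/m\}\Big\rfloor\Big\}\qquad(j\ge j_1).
$$
Every increment is at most $\lambda/64$. Beyond $j_1$, the function grows by a factor at least $1+1/(128m)$ per step until it reaches $m\lambda$. After that it grows by at least $\lambda/128$ per step. It thus reaches $x_*$ within $j_1+256m\log\lambda+32nm/\lambda+2$ steps. By (3), $h(D)\ge x_*$.

With $G_{-1}=0$, define for $0\le x<x_*$ the mutually orthogonal *shells*
$$
Q_x=\bigoplus_{j:\,h(j)\le x}(G_j\ominus G_{j-1})\otimes\operatorname{span}\{|z\rangle:u(z)=x-h(j)\}.
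$$
The maximally mixed state $\pi_x$ on $Q_x$ induces a distribution of $(j,z)$. Since $\dim Q_x\ge M(x)\dim G_0$, (13) gives
$$
\mathbb E\,e^{h(j)/m}\le12e^\ell.\tag{14}
$$

*Step 3 (the protocol).* Encode the qubit through $V$, with the remaining factors in the state $\pi_0$. After each interval of length $\delta$, apply an independent Haar-random unitary on every shell. It acts trivially on the logical factor and outside the shells. On average it removes coherence between shells and makes each shell maximally mixed.

Also conjugate each interval by a uniformly random Pauli string on the data qubits, absorbing these strings into the pulses. The averaged data noise then consists of independent allowed Pauli errors, with probability at most $8\delta$ per qubit. It suffices to bound the average infidelity, since some deterministic pulse sequence does at least as well.

Start an interval in $\Phi\otimes\pi_x$. Let $\nu$ be the number of data errors, $y$ the number of sink decays, and $z'$ the new sink string. The variable $\nu$ is independent of $(j,z,y)$. Put
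$$
\hat x=h(j+\nu)+u(z')\le x+\eta-y,\qquad \eta:=h(j+\nu)-h(j).
$$
If $\hat x<x_*$, then $j+\nu<D$ and the logical factor is untouched. The pulse then leaves a mixture of states $\Phi\otimes\pi_{x'}$ with $x'\le\hat x$. Otherwise we declare failure and set $x'=x_*$.

This defines a Markov chain with absorbing state $x_*$. Its absorption probability bounds the infidelity.

*Step 4 (drift).* We have $\eta=\nu$ if $\nu=0$ or $j+\nu\le j_1$. Hence
$$
\mathbb Ee^{x'-x}\le\mathbb Ee^{\nu}\,\mathbb Ee^{-y}+\mathrm{Rem},\qquad \mathrm{Rem}=\mathbb E\big[e^\eta;\ \nu\ge1,\ j+\nu>j_1\big].\tag{15}
$$

For the main term, $\mathbb Ee^\nu\le e^{14\delta N}\le e^{c_2\delta n}$. Each excited sink decays with probability at least $a\delta/2$. Jensen's inequality and (14) then give
$$
\mathbb Ee^{-y}\le\mathbb Ee^{-a\delta|z|/4}\le\big(\mathbb Ee^{-|z|}\big)^{a\delta/4}\le\big(12e^{\ell-x/m}\big)^{a\delta/4}.
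$$
If $x\ge x_*/2$, then $x/m-\ell-\log12\ge s/10\ge an/30$. In that case the main term is at most $e^{-c_2\delta n}$.

To bound the remainder, let $\nu_0=\max\{8,25n\sqrt\delta\}$. For $k>\nu_0$,
$$
\mathbb P(\nu=k)\le(8e\delta n/k)^k\le\delta^{k/2},
$$
and $e^\eta\le\delta^{-k/64}$ when $\nu=k$. These values of $\nu$ contribute at most $\sum_{k\ge8}\delta^{k/4}\le2\delta^2$.

Now let $1\le\nu\le\nu_0$ and $j+\nu>j_1$. Since $25\sqrt\delta\le1/\lambda$, we have $\nu_0\le j_1/2$. Hence $h(j)/m\ge C_2\ell/2\ge64$. We claim that $\eta\le h(j)/(2m)$.

- If $\nu\le8$, each step multiplies $h$ by at most $1+1/(64m)$. So $\eta\le h(j)(e^{1/(8m)}-1)\le h(j)/(2m)$.
- If $\nu\le25n\sqrt\delta$, then $\eta\le n\lambda\sqrt\delta\le n/\lambda\le\ell\le h(j)/(2m)$.

By independence and (14), these values contribute at most
$$
\mathbb P(\nu\ge1)\;\mathbb E\big[e^{h(j)/(2m)};\ h(j)/m\ge C_2\ell/2\big]\le\min\{8\delta n,1\}\cdot12e^{\ell-C_2\ell/4}.
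$$
For large $C_2$ and $C_1$ we conclude that, for every $x<x_*$,
$$
\mathrm{Rem}\le\tfrac{c_2}2\min\{\delta n,1\}\le1-e^{-c_2\delta n}.
$$

*Conclusion.* By (15), $\mathbb Ee^{x'}\le e^x$ when $x\ge x_*/2$, and $\mathbb Ee^{x'}\le e^{x_*/2+n}$ otherwise. After $i$ steps, $\mathbb Ee^{x_i}\le1+ie^{x_*/2+n}$. Take $i=\lceil T/\delta\rceil\le1+Te^n$. Markov's inequality gives
$$
1-F_\delta(T)\le2(1+T)e^{2n-x_*/2}.
$$
Since $x_*\ge anm/10$ and $m\ge C_1$, this proves (2). ∎

## Appendix C. The codes and the lower bounds

**Proof of Lemma 4(i).** Label the $X$-basis by $x\in\{0,1\}^N$, so that $Z^z|x\rangle=|x\oplus z\rangle$. Let $\bar x$ be the complement of $x$. Put
$$
G_j=\operatorname{span}\{|x\rangle:|x|\le N/2-1-D+j\},\qquad V|0\rangle|x\rangle=|x\rangle,\quad V|1\rangle|x\rangle=|\bar x\rangle .
$$
Then $V$ is an isometry and phase errors act as required. For even $N$ and integer $0\le k\le N/8$, the binomial tail satisfies [19]
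$$
\mathbb P\big(\mathrm{Bin}(N,\tfrac12)\le N/2-k\big)\ge\tfrac1{15}e^{-16k^2/N}.
$$
Taking $k=D+1$ and using $\dim G_D\le2^N$ gives the dimension bound. ∎

**Proof of Lemma 4(ii).** *Step 1 (one block).* A block has $M=4w^3$ qubits. By Schur–Weyl duality its Hilbert space is $\bigoplus_I\mathbb C^{2I+1}\otimes K_I$, where $I$ is the total spin. The $K_I$ are inequivalent irreducible representations of the permutation group, with
$$
k_I:=\dim K_I=\frac{2I+1}{M+1}\,b_I,\qquad b_I=\binom{M+1}{M/2-I}.
$$
Let $J=w^2$. In the spin-$J$ factor define, for $\mu\in\{0,1\}$,
$$
|\bar\mu\rangle=2^{-(w-1)/2}\sum_{\substack{0\le i\le w\\ i\equiv\mu\ (2)}}\binom wi^{1/2}|J,-J+wi\rangle .
$$

An operator of weight $\nu$ is a sum of spherical tensors of rank at most $\nu$, so it changes $I$ by at most $\nu$. By the Wigner–Eckart theorem, its compression to spin $J$ is a sum of terms $T^{(r)}_\sigma\otimes O$ with $|\sigma|\le r\le\nu$. Here $T^{(r)}_\sigma$ shifts the magnetic number by $\sigma$, and $T^{(r)}_0$ is a polynomial of degree $r$ in $J_z$.

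Let $\nu<w$. Terms with $\sigma\ne0$ vanish between the codewords, whose magnetic numbers are spaced by $w$. Terms with $\sigma=0$ are diagonal. They have equal expectations in the two codewords, because $\sum_i(-1)^i\binom wi i^r=0$ for $r<w$. So the operator compresses to $1\otimes O'$ on $\operatorname{span}\{|\bar0\rangle,|\bar1\rangle\}\otimes K_J$.

*Step 2 (concatenation).* For an absolute $\beta\in(0,1]$ and every $B$, there is a code on $B$ qubits that encodes one qubit with distance at least $\beta B$ [18]. Concatenate it with Step 1 to obtain an isometry $V_0$ on $\mathbb C^2\otimes K_J^{\otimes B}$. A Pauli string $E$ of weight below $\beta Bw$ has weight at least $w$ in fewer than $\beta B$ blocks. Hence $V_0^\dagger EV_0=1\otimes O_E$.

Let $D'=\lceil\beta Bw/2\rceil-1$. For $j\le D'$, let $G'_j$ be the span of the vectors $EV_0(|0\rangle\otimes g)$, where $E$ has weight at most $j$. Define
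$$
V\big(|\mu\rangle\otimes EV_0(|0\rangle\otimes g)\big)=EV_0(|\mu\rangle\otimes g).
$$
Since $2D'<\beta Bw$, this map preserves inner products and is a well-defined isometry. By construction, errors act only on the second factor.

*Step 3 (upper bound on dimension).* We have $b_I/b_{I+1}=(M/2+I+2)/(M/2-I)$. For large $w$ this ratio is at most $e^{2/w}$ when $I\le J+w$, and at least $e^{1/w}$ when $I\ge J$. Summing over $I<J$ and $I\ge J$ separately,
$$
\sum_I(2I+1)k_I\,e^{-3(J-I)_+/w}\le(2J+1)k_J\sum_{i\ge0}\big(1+(1+i/J)^2\big)e^{-i/w}\le Cw^3k_J .
$$
The space $G'_{D'}$ lies in the sectors $(I_1,\dots,I_B)$ with $\sum_b|I_b-J|\le D'$. Therefore
$$
\dim G'_{D'}\le e^{3D'/w}(Cw^3k_J)^B\le(C'w^3k_J)^B.\tag{16}
$$

*Step 4 (lower bound on dimension).* Let $t=\lfloor\beta w/16\rfloor$. In one block, let $U_\nu$ be the span of all operators of weight at most $\nu$ applied to $|\bar0\rangle\otimes K_J$. This space is permutation invariant, so $U_\nu=\bigoplus_IY_{\nu,I}\otimes K_I$ for some subspaces $Y_{\nu,I}$.

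The vectors $J_+^iJ_z^r|\bar0\rangle$ with $0\le i,r<t$ are linearly independent. Different $i$ give disjoint supports, and for fixed $i$ independence is a Vandermonde argument. Thus $\dim Y_{2t,J}\ge t^2$.

For $I<M/2$, the component of a single-qubit raising operator from spin $I$ to spin $I+1$ has the form $T\otimes O$. The map $T$ is injective, because the Clebsch–Gordan coefficients for this coupling are nonzero. The map $O$ is nonzero for some qubit. Otherwise, by the Wigner–Eckart theorem, the sectors of spin at most $I$ would be invariant under all single-qubit operators. It follows that $\dim Y_{\nu+1,I+1}\ge\dim Y_{\nu,I}$.

By Step 3, $k_{J+i}\ge e^{-2}k_J$ for $0\le i\le t$. Hence $\dim U_{3t}\ge e^{-2}t^3k_J$.

Since $6t<w$, the construction of Step 2 applied to one block embeds $\mathbb C^2\otimes U_{3t}$ isometrically. Errors of weight at most $3t$ on the block code act only on the second factor. Consequently
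$$
\dim G'_{3tB}\ge(e^{-2}t^3k_J)^B.\tag{17}
$$

Finally put $G_j=G'_{3tB+j}$ and $D=D'-3tB$. For large $w$ we have $\beta Bw/4\le D\le Bw$. By (16) and (17), $\log(\dim G_D/\dim G_0)=O(B)$. ∎

**Proof of Theorem 1(b).** Recall that $n/\lambda\ge\log n$. Apply Lemma 4(i) on $N=2\lfloor c_1n/2\rfloor$ purely dephasing qubits, with
$$
m=\lfloor\theta\sqrt\lambda\rfloor,\qquad D=\lfloor\theta n/m\rfloor .
$$
Then $\ell+\log\lambda+n/\lambda\le C\theta^2n/m^2$ with $C$ independent of $\theta$, while $D\ge\theta n/(2m)$. So (3) holds for a small $\theta$ depending only on $a$. Taking $\delta_0$ small and $n_0$ large ensures $m\ge C_1$ and $D\le N/8-1$. Proposition 3 gives (2), and hence $\log\tau\ge cn\sqrt\lambda$. ∎

**Proof of Theorem 2(b).** Apply Lemma 4(ii) with
$$
w=\lfloor(c_1\lambda/4)^{1/3}\rfloor,\qquad B=\lfloor n/\lambda\rfloor,\qquad m=\lfloor\theta w\rfloor .
$$
The code uses at most $c_1n$ qubits. They can be chosen with finite rates and disjoint from $\lfloor an/2\rfloor$ sinks. We have $\ell+\log\lambda+n/\lambda\le CB$ and $\beta Bw/4\le D\le n$, so (3) holds for small $\theta$. For small $\delta_0$ and large $n_0$, both $w$ and $m$ are large enough. Proposition 3 gives (2), and hence $\log\tau\ge cn\lambda^{1/3}$. ∎
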